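# The Price of Loss-Independent Decisions with Incomplete Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the possible observations in a coarse data problem form a graph or a matroid, one strategy is worst-case optimal for all symmetric loss functions. We ask how closely one strategy can approach this in other problems, measured as a multiplicative factor under the least favourable distribution of the outcome. For coarsening strategies, we bound the best factor on both sides by counts of undominated observations. The bounds coincide if all observations share an outcome. Over all problems with $n$ outcomes and observations of size $k\ge3$, we determine the largest such factor up to the constant $e$. It is $\Theta(n^{k-2})$ for fixed $k$, and $\Theta(2^n/n^{3/2})$ if sizes are unrestricted. For the decision maker's probability update, the largest factor is exactly $n$ when $n\ge72$, so no update has a better guarantee in terms of $n$ than naive conditioning.

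**Keywords:** coarse data; minimax decision making; simultaneous approximation; Gale order.

## 1. Introduction

A decision maker knows the distribution of a random outcome $x$, but is told only a set $y$ that contains it. He does not know how this set was selected, so he prepares for the worst. The best known instance is the Monty Hall puzzle (Selvin, 1975). We will use a slightly larger one.

**Example 1** *A car stands behind one of five doors, and each door is $\epsilon$ times as likely to hide it as the one before. The quizmaster opens two empty doors. The rules require that the doors left closed are $\{1,2,5\}$, $\{1,4,5\}$ or $\{1,3,4\}$. How should he choose if he wants to help the contestant as little as possible, but does not know which bets the contestant will be offered?*

In the puzzle with three doors, the bets are irrelevant as long as they treat the doors alike. Van Ommen et al. (2016) proved this for every problem whose possible observations, or *messages*, form a graph or a matroid. A strategy satisfying their *RCAR condition* is then worst-case optimal for all symmetric losses together. Van Ommen (2017) studies how to compute such strategies, using a hierarchy of message structures that extends beyond matroids. Example 1 lies in the next class of that hierarchy, the *exchange-connected* structures.

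It is known that *exact* independence of the loss is essentially confined to graphs and matroids (Van Ommen et al., 2016, Section 5). The same issue arises in privacy, where the quizmaster is a defender who must release a truthful set without knowing the attacker's goal. There Khouzani and Malacaria (2019) give a strategy that is optimal for all symmetric measures of leakage when only the size of the set is constrained. Under other constraints, such a strategy need not exist (Khouzani and Malacaria, 2017). These negative results leave open whether some strategy is always *nearly* optimal. There is reason to hope so: for symmetric concave functions of a single allocation vector, Goel and Meyerson (2006) obtain simultaneous approximations with logarithmic factors.

We show that no comparable guarantee holds for coarse data. We call the best achievable factor, for the least favourable distribution of $x$, the *price* of loss independence.

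- The quizmaster's price lies between two combinatorial parameters of the message structure, which agree if all messages share an outcome (Theorem 4).
- For $n$ outcomes and messages of size $k\ge3$, we find his largest price up to a factor $e$. It has order $n^{k-2}$ for fixed $k$, and order $(\log n)^{k-2}$ if the outcome is also required to be uniformly distributed (Theorems 6 and 7). The lower bounds use exchange-connected structures.
- The contestant's price is at most $n$. For $n\ge72$, it equals $n$ on an exchange-connected structure with messages of size four (Theorem 9).
- On a connected structure without nested messages that is neither a graph nor a matroid, the two prices are at least $2$ and $(1+\sqrt5)/2$. Both constants are attained (Theorems 5 and 10).

Section 2 recalls the game and defines the quizmaster's price. Section 3 develops our main tool, the leading messages of a ranking, and Section 4 uses it to find the largest prices. Section 5 turns to the contestant, and Section 6 concludes. Proofs are in Appendix A.

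## 2. Optimality for Many Losses at Once

We use the model of Van Ommen et al. (2016). There is a set $\mathcal X$ of $n$ outcomes with a strictly positive marginal $p$, and a *message structure* $\mathcal Y$ of nonempty sets covering $\mathcal X$. A strategy for the quizmaster is a joint distribution $P$ on the pairs $x\in y\in\mathcal Y$ with marginal $p$. It is *RCAR* if some $q\in[0,1]^{\mathcal X}$ satisfies $P(x\mid y)=q_x$ whenever $x\in y$ and $P(y)>0$, and $\sum_{x\in y}q_x\le1$ for every message.

A structure is *$k$-uniform* if all messages have size $k$, and a *graph* if it is 2-uniform. It is a *matroid* if its messages are the bases of one. It is *connected* if any two messages are joined by a sequence of messages in which neighbours intersect. It is *exchange-connected* if any two are joined by a sequence in which neighbours differ by exchanging one outcome.

A *loss* is a function $L:\mathcal X\times\mathcal A\to[0,\infty)$, where the set $\mathcal A$ of actions is finite and may depend on $L$. The contestant may randomize. **All losses below are symmetric:** the set of vectors $L(\cdot,a)$ is closed under permutations of $\mathcal X$. The *entropy* of $L$ is

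$$H_L(v)=\min_{a\in\mathcal A}\sum_x v_xL(x,a),\qquad v\in\mathbf R_{\ge0}^{\mathcal X}.$$

It is concave, nondecreasing, positively homogeneous and invariant under permutations. The value of a strategy and the value of the game are

$$V_L(P)=\sum_{y}H_L(P(\cdot,y)),\qquad V_L^*=\max_PV_L(P).$$

Let $\rho(\mathcal Y,p)$ be the least $r\ge1$ for which a single strategy $P$ satisfies

$$r\,V_L(P)\ge V_L^*\quad\text{for all losses }L. \tag{1}$$

The *quizmaster's price* is $\rho(\mathcal Y)=\sup_p\rho(\mathcal Y,p)$. The results of Van Ommen et al. (2016) give $\rho(\mathcal Y)=1$ for graphs and matroids.

A strategy satisfying (1) has the same guarantee for logarithmic and Brier loss. Indeed, every continuous, concave, symmetric and nonnegative function on the simplex is a uniform limit of our entropies.

Call $\lambda\in\mathbf R^{\mathcal X}_{\ge0}$ a *certificate* for $L$ if $H_L(v)\le\langle\lambda,v\rangle$ for every $v\ge0$ supported in a message. Then

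$$V_L^*=\min\{\langle\lambda,p\rangle:\lambda\text{ is a certificate for }L\}. \tag{2}$$

Summing over messages gives "$\le$". For equality, take a minimax strategy $A$ for the contestant and put $\lambda_x=\max_{y\ni x}\mathbf E\,L(x,A(y))$.

In the *sum* $L_1+\dots+L_m$, the contestant chooses an action for each $L_i$ and pays the total. Its entropy is $\sum_iH_{L_i}$. Sums let us describe the price without mentioning strategies.

**Lemma 1 (Sums of losses)** *For $r\ge1$, we have $\rho(\mathcal Y,p)\le r$ if and only if every finite family of losses satisfies*
$$\sum_iV^*_{L_i}\le r\,V^*_{L_1+\dots+L_m}.$$

## 3. Leading Messages

A *ranking* identifies $\mathcal X$ with $\{1,\dots,n\}$. Write $y_{(1)}<y_{(2)}<\cdots$ for the elements of a set $y$. We say that $y$ *dominates* $y'$ if

$$|y|\ge|y'|\quad\text{and}\quad y_{(j)}\le y'_{(j)}\text{ for all }j\le|y'|.$$

Equivalently, $y$ has at least as many elements as $y'$ in every initial segment. This is the *Gale order*. A message is *leading* if no other message dominates it. Define

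- $w(\mathcal Y)$, the largest number of leading messages under any ranking;
- $d(\mathcal Y)$, the largest number of leading messages that contain a common outcome, under any ranking;
- $\Delta(\mathcal Y)$, the largest number of messages that contain a common outcome.

A theorem of Gale (1968) says that matroids have $w(\mathcal Y)=1$.

For each leading message, we construct a loss under which only that message matters. Fix a ranking, let $0<\epsilon<1$, and take

$$p_x\propto\epsilon^x. \tag{3}$$

In a *list loss* with penalties $c_1,\dots,c_l$, the contestant lists $j-1$ outcomes, for a $j\le l$ of his choice, and pays $c_j$ if the true outcome is not listed. For a message $y$ and positive weights $a=(a_x)_{x\in y}$, let $L_{y,a}$ be the list loss with

$$c_j=a_{y_{(j)}}/p_{y_{(j)}},\qquad j=1,\dots,|y|.$$

This loss is symmetric, because $y$ only determines the penalties. We write $L_y$ when all weights are 1.

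**Lemma 2 (List losses)** *Assume (3). Let $y$ be leading, let $h\in y$, and let all weights be at most $M$. Then the contestant has a deterministic strategy $A$ such that, for all $x\in y'\in\mathcal Y$,*
$$p_x\,L_{y,a}(x,A(y'))\le\begin{cases}a_h&\text{if }(x,y')=(h,y),\\ M\epsilon&\text{otherwise.}\end{cases}$$

A list of length $j-1$ misses one of the first $j$ outcomes of $y$. So under $L_y$, a quizmaster who reports $y$ whenever he can obtains at least 1. Together with the lemma, this gives, for every leading $y$, every $h\in y$ and every $P$,

$$V^*_{L_y}\ge1,\qquad V_{L_y}(P)\le P(y\mid h)+n\epsilon. \tag{4}$$

**Example 1 (continued)** *The leading messages are $\{1,2,5\}$ and $y=\{1,3,4\}$. An RCAR strategy uses only these two, with*
$$P(y\mid1)=\frac{p_3+p_4}{1-p_1}\le\epsilon.$$
*Its vector has $q_1=p_1$, and divides $1-p_1$ in proportion to $p$ over each of $\{2,5\}$ and $\{3,4\}$. In particular, $q_1+q_4+q_5<1$. By (4), this strategy obtains at most a fraction $6\epsilon$ of the value under $L_y$. So RCAR can be worse than optimal by an arbitrarily large factor, even on five outcomes.*

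For an upper bound, Lemma 1 asks us to turn a certificate for a sum into certificates for its terms. We first do this within one message. By symmetry, $H_L(v)$ is well defined for $v\in\mathbf R^l_{\ge0}$ with $l\le n$: place the entries on any $l$ outcomes. Say that $z\in\mathbf R^l$ *bounds* $L$ if $H_L(v)\le\langle z,v\rangle$ for all such $v$.

**Lemma 3 (Sorted splitting)** *If a nondecreasing vector $t$ bounds $L_1+\dots+L_m$, then there are nonnegative, nondecreasing vectors $z^i$ bounding $L_i$ with $\sum_iz^i\le t$.*

Because the pieces are sorted, those of one leading message can serve all the messages it dominates. This leads to our first main result.

**Theorem 4** *Every message structure satisfies*
$$d(\mathcal Y)\le\rho(\mathcal Y)\le\min\{w(\mathcal Y),\Delta(\mathcal Y)\}.$$
*If all messages share an outcome, then $\rho(\mathcal Y)=w(\mathcal Y)$. If all messages have size at least three and any two share at most one outcome, then $\rho(\mathcal Y)=\Delta(\mathcal Y)$.*

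The first equality covers every game show in which some door, such as the contestant's initial pick, is never opened. In Example 1, the message $\{1,4,5\}$ is one exchange away from both others, so it is comparable to them under every ranking. The price there is thus exactly 2.

The lower bound also shows that the known limit of exact loss independence is marked by a jump.

**Theorem 5** *Let $\mathcal Y$ be connected, with no message contained in another. If it is neither a graph nor a matroid, then $\rho(\mathcal Y)\ge d(\mathcal Y)\ge2$.*

For instance, all five non-matroids in Figure 2 of Van Ommen (2017) have price exactly 2. Four of them have $\Delta=2$, and the fifth is the structure of Example 1.

## 4. The Largest Possible Price

Leading messages form an antichain in the Gale order, and the largest antichains are known. Let $W(m,j)$ be the number of $j$-subsets of $\{1,\dots,m\}$ with sum $\lfloor j(m+1)/2\rfloor$. Stanley (1980) proved the following.

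1. Among the $j$-subsets of $\{1,\dots,m\}$, the largest antichain has size $W(m,j)$.
2. Among all subsets, the size of the largest antichain is the largest coefficient of $\prod_{i=1}^m(1+s^i)$.

That coefficient is $\Theta(2^m/m^{3/2})$ (Sárközy and Szemerédi, 1965). Also, $j$-sets with any common sum form an antichain, and $j-1$ elements of such a set determine the last. Hence

$$\frac1{jm}\binom mj\le W(m,j)\le\binom m{j-1}. \tag{5}$$

Our examples come from one family. For $2\le j\le m$, let

$$\mathcal S(m,j)=\Big\{y\subseteq\{1,\dots,m\}:\ |y|=j,\ \sum_{x\in y}x\ge\lfloor j(m+1)/2\rfloor\Big\}.$$

Each outcome forms a message together with the $j-1$ largest other outcomes. Replacing an outcome by a larger one keeps us in the family, so it is exchange-connected. Under the natural ranking, its leading messages are the $W(m,j)$ messages of smallest sum.

**Theorem 6** *For $3\le k\le n$, every $k$-uniform structure on $n$ outcomes satisfies*
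$$\rho(\mathcal Y)\le e\,W(n-1,k-1),$$
*and some exchange-connected one has $\rho(\mathcal Y)\ge W(n-1,k-1)$. In particular, the largest price is $\Theta(n^{k-2})$ for fixed $k$. Over all structures on $n$ outcomes, the largest price is $\Theta(2^n/n^{3/2})$.*

By (5), the price can be exponential in $n$ within the exchange-connected class. Preparing a short list of strategies and choosing one after learning the loss does not remove this obstacle. If the best of $m$ strategies is always within a factor $r$, then by concavity their average is always within a factor $mr$.

The marginal (3) is very uneven. With a uniform marginal the price is smaller, but it is still unbounded.

**Theorem 7** *Fix $k\ge3$. For every $k$-uniform structure and every marginal with smallest entry $p_{\min}$,*
$$\rho(\mathcal Y,p)\le2e\,\big(2+\ln(1+1/p_{\min})\big)^{k-2}.$$
*For uniform $p$ on $n$ outcomes, the largest value of $\rho(\mathcal Y,p)$ over $k$-uniform structures is $\Theta((\log n)^{k-2})$. This order is attained by exchange-connected structures.*

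## 5. Probability Updates

For the contestant, loss independence means forming beliefs first and learning the loss afterwards. An *update* $Q$ assigns a distribution $Q_y$ on $\mathcal X$ to each message, and may depend on $\mathcal Y$ and $p$. Given $L$ and $y$, the contestant takes an action $A(y)$ that minimizes expected loss under $Q_y$. His worst-case expected loss is

$$U_L(Q)=\sum_xp_x\max_{y\ni x}\mathbf E\,L(x,A(y)).$$

Ties may be resolved in any way, including at random; our bounds hold for all choices. The *contestant's price* is

$$\sigma(\mathcal Y)=\sup_p\ \inf\{r\ge1:\text{some }Q\text{ has }U_L(Q)\le rV_L^*\text{ for all }L\}.$$

Write $p|_y$ for $p$ with its entries outside $y$ set to zero. *Naive conditioning* takes $Q_y\propto p|_y$. For $x\in y$, it satisfies

$$p_x\,\mathbf E\,L(x,A(y))\le H_L(p|_y)\le V_L^*,$$

since the quizmaster could report $y$ whenever possible. Summing over $x$ gives $\sigma(\mathcal Y)\le n$.

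Naive conditioning gives the wrong answer to the Monty Hall puzzle, and this estimate looks wasteful. Nevertheless, neither can be improved in general. The next lemma is the reason. Its ratios $\tau(h,y)/\tau(x,y)$ measure how much an update favours $h$ over $x$, relative to the marginal. Favouring either outcome can be punished by a suitable loss.

**Lemma 8 (Distorted odds)** *Fix $\mathcal Y$ and a ranking. There are numbers $\tau(x,y)>0$, for $y$ leading and $x\in y$, with the following property. If $y_1,\dots,y_m$ are distinct leading messages containing $h$, and $x_i\in y_i$ are distinct outcomes (one of which may be $h$), then*
$$\sum_{i=1}^m\frac{\tau(h,y_i)}{\tau(x_i,y_i)}\le\sigma(\mathcal Y).$$

**Theorem 9** *Every structure on $n$ outcomes has $\sigma(\mathcal Y)\le n$. For $n\ge72$,*
$$\sigma(\mathcal S(n,4))=n.$$
*For $n\ge3$, we also have $\sigma(\mathcal S(n,3))\ge(n-1)/6$.*

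The same lemma gives the contestant's counterpart of Theorem 5.

**Theorem 10** *Let $\mathcal Y$ be connected, with no message contained in another. If it is neither a graph nor a matroid, then $\sigma(\mathcal Y)\ge(1+\sqrt5)/2$. Equality holds for $\mathcal Y=\{\{1,2\},\{2,3,4\}\}$.*

## 6. Conclusion

The loss independence of graph and matroid games does not extend to exchange-connected games, even up to a constant factor and even with messages of size three. This holds for every strategy and every update, however they are computed. For the quizmaster, we have found the largest price among uniform structures up to a factor $e$. For the contestant, we have found the largest price exactly when $n\ge72$.

Our results concern ratios of expected losses, and do not determine the additive regret for losses of bounded range. We have also not found $\rho(\mathcal Y)$ for every individual structure. It equals $d(\mathcal Y)$ for graphs, for matroids and in both exact cases of Theorem 4. Whether it is always within a constant factor of $d(\mathcal Y)$ remains open.

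## Appendix A. Proofs

**Proof [Lemma 1]** If $P$ satisfies (1), then
$$\sum_iV^*_{L_i}\le r\sum_iV_{L_i}(P)\le rV^*_{L_1+\dots+L_m}.$$

Conversely, fix $L_1,\dots,L_m$. For a probability vector $\theta$, put
$$f(P,\theta)=\sum_i\theta_i\big(rV_{L_i}(P)-V^*_{L_i}\big).$$
The hypothesis, applied to the losses $\theta_iL_i$, gives $\max_Pf(P,\theta)\ge0$ for every $\theta$. The function $f$ is continuous, concave in $P$ and linear in $\theta$. By the minimax theorem, one $P$ has $rV_{L_i}(P)\ge V^*_{L_i}$ for all $i$. So the compact sets $\{P:rV_L(P)\ge V_L^*\}$ have the finite intersection property, and they have a common element. ■

**Proof [Lemma 2]** On receiving $y$, list the outcomes of $y$ that precede $h$. The penalty is $a_h/p_h$, and every unlisted $x\in y$ other than $h$ has $p_x\le\epsilon p_h$.

Any other message $y'$ fails to dominate $y$. If $|y'|<|y|$, list all of $y'$ and lose nothing. Otherwise $y'_{(j)}>y_{(j)}$ for some $j\le|y|$, and we list the first $j-1$ outcomes of $y'$. The penalty is at most $M/p_{y_{(j)}}$, and every unlisted $x\in y'$ has $p_x\le\epsilon p_{y_{(j)}}$. ■

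**Proof [Lemma 3]** We use the block averaging of isotonic regression (Barlow et al., 1972). Similar averages describe the vertices of a permutohedron cut by the cone of sorted vectors (Besson et al., 2021).

The vectors in $\mathbf R^l$ that bound $L_i$ form a closed, convex, permutation-invariant subset of $\mathbf R^l_{\ge0}$. Let $Z_i$ consist of the nondecreasing ones. We must show that $t\in\sum_iZ_i+\mathbf R^l_{\ge0}$. This set is convex and upward closed. It is also closed, being a sum of closed subsets of the orthant. By separation, it suffices to find, for each $u\ge0$, vectors $z^i\in Z_i$ with $\sum_i\langle z^i,u\rangle\le\langle t,u\rangle$.

Let $s_j=u_1+\dots+u_j$ for $0\le j\le l$. Let $\bar s$ be the least concave majorant of $s$, and put $\bar u_j=\bar s_j-\bar s_{j-1}$. Then $\bar u$ is nonincreasing, and arises from $u$ by averaging over consecutive blocks. Summation by parts gives
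$$\langle t,u\rangle-\langle t,\bar u\rangle=\sum_{j<l}(t_{j+1}-t_j)(\bar s_j-s_j)\ge0.$$

The loss vector of an optimal action for $\bar u$ under $L_i$, restricted to the $l$ coordinates, bounds $L_i$ with equality at $\bar u$. Sort it into nondecreasing order and then average it over the blocks. Neither step increases its inner product with $\bar u$, and the result $z^i$ lies in $Z_i$. As $z^i$ is constant on blocks,
$$\langle z^i,u\rangle=\langle z^i,\bar u\rangle=H_{L_i}(\bar u).$$
Finally, $\sum_iH_{L_i}(\bar u)\le\langle t,\bar u\rangle\le\langle t,u\rangle$. ■

**Proof [Theorem 4]** ($d\le\rho$) Choose a ranking with $d=d(\mathcal Y)$ leading messages containing an outcome $h$, and use the marginal (3). Every $P$ has $P(y\mid h)\le1/d$ for one of them. By (4), $\rho(\mathcal Y,p)\ge(1/d+n\epsilon)^{-1}$. Let $\epsilon\to0$.

($\rho\le\Delta$) Let $P$ choose uniformly among the messages containing the outcome. Then $\Delta P(x,y)\ge p_x\ge P'(x,y)$ for all $x\in y$ and all strategies $P'$. Monotonicity and homogeneity of $H_L$ give (1) with $r=\Delta$.

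($\rho\le w$) Let $\lambda$ be an optimal certificate for $L_1+\dots+L_m$, and rank the outcomes by nondecreasing $\lambda_x$. For each leading $y$, apply Lemma 3 to $(\lambda_{y_{(j)}})_j$ to obtain vectors $z^{i,y}$. Define
$$\lambda^i_x=\max\{z^{i,y}_j:\ y\text{ leading},\ y_{(j)}\le x\},$$
where an empty maximum is zero.

Every message $y'$ is dominated by some leading $y$, and then $\lambda^i_{y'_{(j)}}\ge z^{i,y}_j$ for all $j\le|y'|$. Since $z^{i,y}$ bounds $L_i$, it follows that $\lambda^i$ is a certificate for $L_i$. (If $|y'|<|y|$, pad a vector supported on $y'$ with zeros.)

Now fix $x$. For each leading $y$ with $y_{(1)}\le x$, let $j(y)$ be the last position with $y_{(j(y))}\le x$. The vectors $z^{i,y}$ are nondecreasing, so summing over these $y$ gives
$$\sum_i\lambda_x^i\le\sum_y\sum_iz^{i,y}_{j(y)}\le\sum_y\lambda_{y_{(j(y))}}\le w(\mathcal Y)\,\lambda_x.$$
Take the inner product with $p$, and apply (2) and Lemma 1.

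(Exact cases) If all messages share an outcome, then $d=w$. In the second case, rank an outcome $h$ of degree $\Delta$ first. Follow it by one further outcome from each message containing $h$. Then take another outcome from each of these messages in the reverse order, and finally all remaining outcomes. These $\Delta$ messages are pairwise incomparable, and no message without $h$ can dominate one of them. So $d=\Delta$. ■

**Proof [Theorem 5]** Suppose that $d(\mathcal Y)=1$. Let $\mathcal Y_h$ be the set of messages containing $h$. If $h$ is ranked first, every maximal element of $\mathcal Y_h$ is leading. So under any such ranking, one message $y^*\in\mathcal Y_h$ dominates all of $\mathcal Y_h$.

Given $y\in\mathcal Y_h$, rank the outcomes of $y$ first, starting with $h$. Then $y^*\supseteq y$, so $y^*=y$, and $y$ has the largest size in $\mathcal Y_h$. Thus all members of $\mathcal Y_h$ have equal size. By connectedness, $\mathcal Y$ is $k$-uniform for some $k$.

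Next let $y_1,y_2\in\mathcal Y_h$ and $x_1\in y_1\setminus y_2$. Rank $y_1\setminus\{x_1\}$ first, starting with $h$, then $y_2\setminus y_1$, and then the rest. As $y^*$ dominates $y_1$, it contains the first group. As it dominates $y_2$, it lies within the first two groups. So $y^*=(y_1\setminus\{x_1\})\cup\{x_2\}$ for some $x_2\in y_2\setminus y_1$. This is basis exchange, so $\mathcal Y_h$ is a matroid for every $h$.

Terai and Trung (2012, Theorem 2.7) prove that a connected simplicial complex of dimension at least two is a matroid if the link of each vertex is a matroid. For $k\ge3$, this applies to the complex whose facets are the messages. For $k=2$ we have a graph, and for $k=1$ a single message, which is a matroid. Each case contradicts the hypothesis. ■

**Proof [Theorem 6]** For the uniform lower bound, add one new outcome to every message of $\mathcal S(n-1,k-1)$, and apply Theorem 4.

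For unrestricted sizes, add one new outcome to every set in a largest antichain of subsets of $\{1,\dots,n-1\}$. Cover any remaining outcomes by singleton messages. This gives $d=\Omega(2^n/n^{3/2})$, while every structure has $w=O(2^n/n^{3/2})$. Theorem 4 gives the claimed order.

It remains to prove the uniform upper bound. We use the standard device of rounding to a randomly shifted geometric grid. Let $\lambda$ be any strictly positive certificate for $L_1+\dots+L_m$. Round its entries up to the grid $\{e^{j+\theta}:j\in\mathbf Z\}$, obtaining a certificate $\hat\lambda$. If $\theta$ is uniform on $[0,1)$, then $\mathbf E\hat\lambda_x=(e-1)\lambda_x$. Fix $\theta$ with $\langle\hat\lambda,p\rangle\le(e-1)\langle\lambda,p\rangle$.

The *shape* of a $k$-set is the nondecreasing vector of its values under $\hat\lambda$. Consider the shapes of messages that are coordinatewise minimal among all shapes of messages. Let $B$ be the largest number of these minimal shapes that contain a common value. Split each minimal shape $t$ into vectors $z^{i,t}$ by Lemma 3, and put
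$$\lambda^i_x=\max\{z_j^{i,t}:\ t\text{ minimal},\ t_j\le\hat\lambda_x\}.$$
The shape of each message lies above a minimal one, so $\lambda^i$ is a certificate for $L_i$.

As in the proof of Theorem 4, the contribution of $t$ to $\sum_i\lambda^i_x$ is at most the largest entry of $t$ not exceeding $\hat\lambda_x$, or zero if there is none. Each grid value is this entry for at most $B$ shapes. Therefore
$$\sum_i\lambda^i_x\le B\hat\lambda_x(1+e^{-1}+e^{-2}+\cdots)=\frac{e}{e-1}B\hat\lambda_x,$$
and by (2),
$$\sum_iV^*_{L_i}\le eB\,\langle\lambda,p\rangle. \tag{6}$$

To bound $B$, rank the outcomes by nondecreasing $\hat\lambda$ and fix an outcome $h$. Every minimal shape containing the value $\hat\lambda_h$ is the shape of some $k$-subset of $\mathcal X$ containing $h$. Choose one such subset for each of these shapes. The subsets form an antichain, since domination would make their shapes comparable. They remain an antichain when $h$ is deleted, by the description of domination through initial segments. Stanley's theorem gives $B\le W(n-1,k-1)$.

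Let $\lambda$ tend to an optimal certificate in (6), and apply Lemma 1. The order for fixed $k$ follows from (5). ■

**Proof [Theorem 7]** (Upper bound) Let $V$ be the value of $L_1+\dots+L_m$. If $V=0$, then all $V^*_{L_i}$ vanish. Otherwise, add $V$ to each entry of an optimal certificate. The resulting $\lambda$ has $\langle\lambda,p\rangle=2V$, and its entries lie between $V$ and $V(1+1/p_{\min})$. After the rounding of the previous proof, at most $b=2+\ln(1+1/p_{\min})$ distinct values remain.

Consider the minimal shapes containing a given value, and delete one copy of that value from each. If two of the remainders agreed in their first $k-2$ entries, the original shapes would differ by replacing a single entry, and so would be comparable. Hence $B\le b^{k-2}$. Now use (6) and Lemma 1.

(Lower bound) Let $N=\lfloor\log_2n\rfloor\ge k$. Partition $\mathcal X$ into classes $C_1,\dots,C_N$, with $|C_i|=2^{N-i}$ for $i\ge2$. Under the uniform marginal, their masses $\pi_i$ satisfy $\pi_{i+1}\le\pi_i/2$. For each $y\in\mathcal S(N,k)$, the messages of *type* $y$ are all sets consisting of one outcome from each $C_i$ with $i\in y$. These messages form an exchange-connected structure.

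For each of the $W(N,k)$ leading types $y$, let $L^y$ be the list loss with penalties $1/\pi_{y_{(j)}}$. Suppose that the quizmaster, whenever possible, reports a uniformly chosen message of type $y$ containing the outcome. If there are $R$ messages of this type, each receives the masses $(\pi_i/R)_{i\in y}$ and contributes at least $1/R$. So $V^*_{L^y}\ge1$.

To bound the value of $\sum_yL^y$, fix a message of type $y'$. For a leading $y$, let
$$D=\max_j\big(y'_{(j)}-y_{(j)}\big).$$
These $k$ differences have nonnegative sum. So $D\ge0$, and each difference lies in $[-(k-1)D,D]$. Thus at most $(kD+1)^k$ leading types give a particular value of $D$.

If the maximum is attained at $j$, list the outcomes of the message that lie in its first $j-1$ classes. Under $L^y$, this costs at most $2^{-D}/\pi_i$ on an outcome of the message in $C_i$. Put $c=\sum_{D\ge0}(kD+1)^k2^{-D}$, which depends only on $k$. The vector equal to $c/\pi_i$ on $C_i$ is then a certificate for $\sum_yL^y$, whose value is therefore at most $cN$. Lemma 1 and (5) give
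$$\rho(\mathcal Y,p)\ge\frac{W(N,k)}{cN}=\Omega(N^{k-2}).$$
■

**Proof [Lemma 8]** Put $r=\sigma(\mathcal Y)\le n$ and $K=r+1$. For small $\epsilon$, take the marginal (3) and an update $Q$ with
$$U_L(Q)\le(r+\epsilon)V_L^*\quad\text{for all }L. \tag{7}$$

For a leading $y$ and $x=y_{(j)}$, let $T_j$ be the mass of $Q_y$ outside its $j-1$ largest entries, and set $\tau(x,y)=T_j/p_x$. Say that the contestant *stops at $x$* if he responds to $y$ with a list of length $j-1$. Under $L_{y,a}$, the best such list has $Q_y$-expected loss $a_x\tau(x,y)$. So he stops at an outcome minimizing this product.

*Step 1: $\tau(h,y)\le K\tau(x,y)$ for all $h,x\in y$.* Suppose not, and take $a_h=1$ and all other weights equal to $K$. The contestant never stops at $h$. Every list $S$ of any other permitted length has $\sum_{x'\in y}p_{x'}L_{y,a}(x',S)\ge K$, so his worst-case loss is at least $K$. By Lemma 2, the value is at most $1+nK\epsilon$. This contradicts (7) for small $\epsilon$. Since $T_1=1$, it also follows that all $\tau(x,y)$ are positive.

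*Step 2: when he stops at $x$, he lists exactly the outcomes of $y$ preceding $x$.* By Step 1, $T_{j+1}\le K\epsilon T_j<T_j/2$ for $j<|y|$. The $j$th largest entry of $Q_y$ is $T_j-T_{j+1}>T_{j+1}$, so it strictly exceeds the next one. Thus the best list of each permitted length is unique, and it does not depend on the weights.

Take $a_x=1$ and all other weights equal to $2K$. By Step 1, he stops at $x$. If his list missed an outcome of $y$ preceding $x$, his worst-case loss would be at least $1/\epsilon$. The value is at most $1+2nK\epsilon$, which again contradicts (7).

*Step 3: combining the messages.* Given $h$, $y_i$ and $x_i$ as in the statement, define weights $a^i$ on $y_i$ as follows. Put $a^i_h=1$. If $x_i\ne h$, put
$$a^i_{x_i}=(1-\epsilon)\frac{\tau(h,y_i)}{\tau(x_i,y_i)}.$$
Give all other outcomes of $y_i$ weight $2K$. By Step 1, all weights are at most $2K$, and $x_i$ is the unique minimizer of $a_x^i\tau(x,y_i)$.

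Let $L=\sum_iL_{y_i,a^i}$. An optimal response to $Q_{y_i}$ is optimal in each term, so by Step 2 its $i$th list misses $x_i$. Since the $x_i$ are distinct,
$$U_L(Q)\ge\sum_ia^i_{x_i}\ge(1-\epsilon)\sum_i\frac{\tau(h,y_i)}{\tau(x_i,y_i)}.$$

A contestant who knows $L$ can instead use Lemma 2, with this $h$, in every term. Since the $y_i$ are distinct, on any message at most one term falls under the first case of that lemma. Hence $V_L^*\le1+2Kmn\epsilon$, and (7) gives
$$\sum_i\frac{\tau(h,y_i)}{\tau(x_i,y_i)}\le\frac{(r+\epsilon)(1+2Kn^2\epsilon)}{1-\epsilon}.$$

Rescale each $\tau(\cdot,y)$ so that its first entry is 1. All entries then lie in $[1/K,K]$. A convergent subsequence as $\epsilon\to0$ gives the required numbers. ■

**Proof [Theorem 9]** The upper bound was shown in Section 5.

(Size three) Two outcomes lie in at most one leading message of $\mathcal S(n,3)$. Give each leading message a cyclic order. For each $h$, apply Lemma 8 to all leading messages containing $h$, with $x_i$ the successor of $h$ in $y_i$. Add these $n$ inequalities. Each message contributes three ratios with product 1, and hence with sum at least 3. So $n\sigma\ge3W(n,3)$. Triples have $3n-8$ possible sums, so $W(n,3)\ge\binom n3/(3n-8)$. This gives $\sigma\ge(n-1)/6$.

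(Size four) The leading messages are the 4-sets with sum $2n+2$. We will assign to every set $s$ of one or two outcomes a leading message $y(s)\supseteq s$, such that distinct intersecting sets receive distinct messages. Lemma 8 then gives, for each $h$,
$$\sum_{x\in\mathcal X}\frac{\tau(h,y(\{h,x\}))}{\tau(x,y(\{h,x\}))}\le\sigma.$$
Add these inequalities. Each singleton contributes 1. Each pair contributes a ratio and its reciprocal, which sum to at least 2. So $n\sigma\ge n+2\binom n2=n^2$, as required.

To construct the assignment, write $\bar x=n+1-x$. For a pair $\{h,x\}$, let $u=\min\{h+x,\bar h+\bar x\}$. There are $\lfloor(u-1)/2\rfloor$ pairs of outcomes with sum $2n+2-h-x$. They are disjoint, so at most two of them meet $\{h,x\}$. Hence $\{h,x\}$ lies in at least $\lfloor(u-1)/2\rfloor-2$ leading messages.

If $u\le26$, assign the message $\{h,x,\bar h,\bar x\}$ and call it *reserved*. Such a pair lies among the first 25 or the last 25 outcomes. Two such pairs receive the same message only if they are mirror images, and then they are disjoint.

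Every remaining set lies in at least ten unreserved leading messages:

- A pair with $u\ge27$ and $x\ne\bar h$ lies in at least 11 leading messages, of which at most one is reserved.
- A pair $\{h,\bar h\}$ lies in at least $\lfloor n/2\rfloor-2\ge34$, of which at most 24 are reserved.
- A singleton lies in a pair with sum $n$ or $n+1$, to which one of these cases applies.

Each message has exactly ten subsets of size one or two. By Hall's theorem, the remaining sets can therefore be assigned distinct unreserved messages. ■

**Proof [Theorem 10]** Put $\varphi=(1+\sqrt5)/2$. By Theorem 5, some ranking has two leading messages $y,y'$ with a common outcome $h$. Choose $x\in y\setminus\{h\}$, and put $\theta=\tau(h,y)/\tau(x,y)$. Lemma 8, applied at $h$ with the pairs $(x,y)$ and $(h,y')$, gives $\theta+1\le\sigma$. Applied at $x$ with the pair $(h,y)$, it gives $1/\theta\le\sigma$. Hence $\sigma\ge1+1/\sigma$, so $\sigma\ge\varphi$.

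Now let $\mathcal Y$ consist of two messages with $y\cap y'=\{h\}$, and let $p$ be any marginal. Let $v$ equal $p$, except that $v_h=p_h/\varphi$. Take $Q_y\propto v|_y$ and $Q_{y'}\propto v|_{y'}$.

Fix a loss $L$ with optimal certificate $\lambda$. Name the messages so that the contestant's expected loss on $h$ is at least as large after $y$ as after $y'$. Then
$$U_L(Q)\le\varphi H_L(v|_y)+H_L(v|_{y'})\le\big\langle\lambda,\ \varphi\,v|_y+v|_{y'}\big\rangle\le\varphi\langle\lambda,p\rangle=\varphi V^*_L,$$
where the last inequality uses $1+1/\varphi=\varphi$. ■
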